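# How Large a Neighborhood Can a K-means Algorithm Guarantee?

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Metel and Takeda modified the K-means algorithm so that, for any Bregman divergence, its output minimizes the clustering loss over some ball in the continuous relaxation. We determine how large this ball can be made. On $N$ points, their strongest variant guarantees a radius of order $N^{-1/2}$ and no more. For general divergences this is optimal up to a logarithmic factor: with two clusters and a black-box divergence, an iteration can use polynomially many evaluations exactly when the radius is $O(\log N/\sqrt N)$. For one fixed, explicit divergence, attaining radius $N^{-1/2+\delta}$ is NP-hard. The squared Euclidean distance has a much larger limit. With unit weights and any fixed number of clusters, every radius below $\sqrt2$ can be attained in polynomial total time, while attaining any fixed radius of at least $\sqrt2$ is PLS-complete.

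## 1. Introduction

The K-means algorithm (Lloyd, 1982) is often said to end in a local minimum, with reference to Selim & Ismail (1984). Li, Metel & Takeda (2025) showed that this can fail, and repaired it with one extra step that costs no more than an ordinary iteration. Their algorithm, LO-K-means, works for every Bregman divergence. It returns either a *C-local* solution, which is optimal among the fractional assignments in some ball around it, or a *D-local* solution, which no reassignment of one point improves. They proved that D-local solutions are C-local.

The definition of C-local does not specify the radius of the ball. The radius measures the strength of the guarantee: at $\sqrt2$ the ball first reaches another clustering, and at $\sqrt{2N}$ local optimality becomes global optimality. We therefore ask:

<p align="center"><i>What is the largest radius of local optimality that a K-means algorithm can guarantee efficiently?</i></p>

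For general Bregman divergences, LO-K-means is within a logarithmic factor of the best possible radius. For the squared Euclidean distance and fixed $K$, its radius can be increased by a factor of order $\sqrt N$, up to a sharp threshold.

The closest later work is that of Lyu, Xiao & Jia (2026). They extend D-local optimality to simultaneous reassignments of $r$ points and give an algorithm for $r=2$. We show that for fixed $r$ this improves the worst-case radius by at most a constant factor.

**Our contribution**

- We prove that, with two clusters and a black-box divergence, an iteration guaranteeing radius $\rho\le 1/2$ needs $2^{\Theta(\rho\sqrt N)}$ evaluations, up to polynomial factors (Theorem 4.1). No complexity assumption is used.
- We show that the barrier persists for explicit divergences. Radius $N^{-1/2+\delta}$ is NP-hard for the generator $\sum_j\sqrt{1+x_j^2}$ (Theorem 4.2). A conditional bound holds for the Itakura–Saito divergence (Theorem 4.3).
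- For the squared Euclidean distance with unit weights and fixed $K$, we locate the threshold between polynomial time and PLS-completeness at exactly $\sqrt2$ (Theorem 5.4). The main tool finds, in polynomial time, a clustering that beats any loss target beaten by some fractional assignment in a ball of constant radius (Theorem 5.2).

**Notation.** We write $[N]=\{1,\dots,N\}$, and $\mathbf 1_S$ for the indicator vector of $S$. The norm $\|\cdot\|$ is the Euclidean norm, which for matrices is the Frobenius norm. For a vector $m$, let $m(S)=\sum_{i\in S}m_i$.

## 2. Preliminaries

### 2.1. Problem Formulation

We use the setting of Li et al. (2025). The input consists of distinct points $x_1,\dots,x_N\in\mathbb R^d$, weights $w_i>0$, and an integer $K$ with $2\le K<N$. Let $S_2$ be the set of nonnegative $K\times N$ matrices whose columns sum to one. A *clustering* is a $0/1$ matrix in $S_2$. For $Q\in S_2$, the clustering loss is
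$$F(Q)=\min_{c_1,\dots,c_K}\ \sum_{k=1}^K\sum_{i=1}^N q_{ki}\,w_i\,D(x_i,c_k).$$
It is concave, being a minimum of linear functions.

### 2.2. Bregman Divergences

The dissimilarity is $D(x,c)=\phi(x)-\phi(c)-\langle x-c,\nabla\phi(c)\rangle$. The generator $\phi$ is strictly convex and differentiable on an open convex set containing the data. If cluster $k$ has weight $s_k=\sum_i q_{ki}w_i>0$, its optimal center $c_k$ is its weighted mean (Banerjee et al., 2005). Hence
$$F(Q)=\sum_i w_i\phi(x_i)-\sum_{k:\,s_k>0}s_k\,\phi(c_k). \tag{1}$$
The squared Euclidean distance has $\phi(x)=\|x\|^2$. The Itakura–Saito divergence has $\phi(x)=-\sum_j\log x_j$.

### 2.3. Local Optimality Conditions

**Definition 2.1 ($\rho$-local).** A clustering $P$ is *$\rho$-local* if $F(P)\le F(Q)$ for every $Q\in S_2$ with $\|Q-P\|\le\rho$.

A clustering is C-local exactly when it is $\rho$-local for some $\rho>0$. Reassigning one point moves $P$ by $\sqrt2$, so a $\sqrt2$-local clustering is D-local.

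Li et al. measure cost per iteration. The next definition says what an iteration must do to guarantee radius $\rho$.

**Definition 2.2 ($\rho$-step).** Given a clustering $P$, a *$\rho$-step* either returns a clustering of smaller loss or stops. It may stop only if $P$ is $\rho$-local.

The returned clustering may be far from $P$, as in the permissive local search of Marx & Schlotter (2011). Repeating a $\rho$-step ends in a $\rho$-local clustering.

Let $a(i)$ be the cluster of point $i$ in $P$. Given targets $b(i)\ne a(i)$ and $\alpha\in[0,1]^N$, let $P[\alpha]$ be the assignment that moves the fraction $\alpha_i$ of each point $i$ from $a(i)$ to $b(i)$.

**Lemma 2.3.** *For every clustering $P$ and every $Q\in S_2$, there are targets and an $\alpha$ with $\|\alpha\|\le\|Q-P\|$ and $F(P[\alpha])\le F(Q)$.*

The proofs for this section and the next are in Appendix A.

## 3. LO-K-means Algorithm

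The D-local variants of LO-K-means run the K-means algorithm to convergence, make an improving one-point reassignment if there is one, and repeat.

### 3.1. Counterexample to a Larger Radius

**Proposition 3.1.**

1. *Every D-local clustering is $N^{-1/2}$-local.*
2. *Let $r\ge1$ be an integer and let $N\ge 8r$ be divisible by $4$. There is a planar instance with the squared Euclidean distance, unit weights and $K=2$ on which K-means, started from two data points, returns a clustering $P$ with the following properties. No reassignment of at most $r$ points improves $P$, and $P$ is not $(8r/\sqrt N)$-local.*

Thus the worst-case radius of the D-local variants, and of the two-point method of Lyu et al., is $\Theta(N^{-1/2})$.

### 3.2. Previous Research on the Cost of Local Optimality

The K-means algorithm can take exponentially many iterations (Vattani, 2011). D-local clusterings are the end points of Hartigan's method (Telgarsky & Vattani, 2010). Finding one is complete for PLS, the class of local search problems with polynomial-time iterations (Johnson et al., 1988).

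**Theorem 3.2 (Manthey et al., 2024, Theorem 1).** *For each $K\ge2$, finding a D-local clustering is PLS-complete for unit weights and the squared Euclidean distance, with the points given by their matrix of squared distances.*

Ahmadi & Zhang (2022) proved that finding a local minimizer of a general quadratic function over a polytope is NP-hard. That result does not cover the concave loss $F$. We know of no earlier bounds on the cost of a prescribed radius for K-means.

## 4. Limits for General Bregman Divergences

The proofs for this section are in Appendix B.

### 4.1. Black-Box Divergences

LO-K-means uses the divergence only by evaluating it. We allow an algorithm to query $\phi$ and $\nabla\phi$ at any point, and we count only queries. An evaluation of $D$ takes two queries.

**Theorem 4.1.** *Let $0<\rho\le1/2$.*

1. *For every Bregman divergence, there is a deterministic $\rho$-step that compares $P$ with at most $2NK(e^3K)^{8\rho\sqrt N}$ clusterings.*
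2. *Let $K=2$ and $N\ge18$, with unit weights. Suppose a randomized algorithm performs a $\rho$-step with probability at least $2/3$ for every smooth, strictly convex $\phi$ on $\mathbb R^N$. Then in the worst case it makes at least*
$$\tfrac16\,(3/2)^{\rho\sqrt{N-2}/32}-2$$
*queries. The same bound holds for finding a $\rho$-local clustering.*

For $K=2$, polynomially many queries therefore suffice for a $\rho$-step if and only if $\rho=O(\log N/\sqrt N)$.

The lower bound hides a random set inside a convex function, in the style of Svitkina & Fleischer (2011). Square-root barriers of a similar kind occur in oracle convex geometry (Bárány & Füredi, 1987).

### 4.2. Explicit Divergences

**Theorem 4.2.** *Fix a strictly convex, differentiable $\psi:\mathbb R\to\mathbb R$ with $\big|\psi(t)-|t|\big|\le1$ for all $t$, such as $\sqrt{1+t^2}$ or $\log(e^t+e^{-t})$. Let $\phi(x)=\sum_j\psi(x_j)$. For every fixed $\delta\in(0,1/2)$, it is NP-hard to find an $N^{-1/2+\delta}$-local clustering, and it is NP-hard to perform an $N^{-1/2+\delta}$-step. This holds for $K=2$, unit weights and polynomially bounded integer data.*

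The next result concerns one of the divergences in the experiments of Li et al.

**Theorem 4.3.** *Assume the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every fixed $\delta\in(0,1/2)$, there is no polynomial-time $N^{-1/2+\delta}$-step for the Itakura–Saito divergence with weights and $K=2$.*

## 5. Large-Radius K-means Algorithm

In this section $D$ is the squared Euclidean distance. The weights are rational, and the points are given by rational coordinates or by a rational matrix of squared distances. The second format also covers squared Mahalanobis distances. The proofs are in Appendix C.

### 5.1. Searching a Ball

A fractional move of constant norm may involve every point. The following lemma shows that a constant number of indices nevertheless suffices to construct an integral move that is at least as good.

**Lemma 5.1.** *Let $H(\beta)=\beta^\top G\beta-m^\top\beta$, where $G\in\mathbb Q^{n\times n}$ is positive semidefinite and $m\in\mathbb Q^n$. Let $r>0$ and $\ell=\lceil32r^2\rceil$. In time $n^{\ell}$ times a polynomial in $\ell$ and the input size, one can find $S\subseteq[n]$ such that*
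$$H(\mathbf 1_S)\ge H(\beta)\quad\text{for all }\beta\in[0,\tfrac14]^n\text{ with }\|\beta\|\le r.$$

The proof uses Maurey's sampling argument (Pisier, 1981), a version of which appears in K-means in Inaba et al. (1994). Thresholding against a few rows is also used in sparse PCA (Chan et al., 2016). Those arguments give approximations, whereas Lemma 5.1 loses nothing in the objective.

To apply the lemma, take a clustering $P'$ and a target $\tau\le F(P')$. Move fractions $\beta$ of the points of a nonempty cluster $a$ to a cluster $b$, giving an assignment $Q$. Let $W$ and $\bar x$ be the total weight and mean of these two clusters, and let $F_{ab}\ge F(P')$ be the loss after merging them. Put
$$s(\beta)=\sum_i q_{bi}w_i,\qquad U(\beta)=\sum_i q_{bi}w_i(x_i-\bar x).$$
If $0<s<W$, then $F(Q)=F_{ab}-W\|U\|^2/(s(W-s))$. If $s\in\{0,W\}$, then $U=0$ and $F(Q)=F_{ab}$. Clearing the denominator, as in Dinkelbach (1967), gives in both cases
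$$F(Q)<\tau\iff W\|U(\beta)\|^2+(F_{ab}-\tau)\big(s(\beta)^2-Ws(\beta)\big)>0. \tag{2}$$
Since $U$ and $s$ are affine and $F_{ab}\ge\tau$, the expression on the right is a convex quadratic in $\beta$. Its coefficients are rational and can be computed from squared distances.

> **Function 1.** SEARCH$(P,\rho,\tau)$
>
> 1. Set $J=K^2\lfloor16K^2\rho^2\rfloor$.
> 2. For each clustering $P'$ that differs from $P$ in at most $J$ points:
>    - If $F(P')<\tau$, return $P'$.
>    - For each ordered pair $a\ne b$ with cluster $a$ nonempty, apply Lemma 5.1 with $r=K\rho$ to the quadratic in (2), without its constant term. If moving the resulting set from $a$ to $b$ gives loss below $\tau$, return that clustering.
> 3. Report failure.

**Theorem 5.2.** *Let $\rho>0$ and $\tau$ be rational. If some $Q\in S_2$ has $\|Q-P\|\le\rho$ and $F(Q)<\tau$, then SEARCH$(P,\rho,\tau)$ returns a clustering of loss below $\tau$. Its running time is $(NK)^{J+\lceil32K^2\rho^2\rceil}$ times a polynomial in $\rho$ and the input size.*

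Taking $\tau=F(P)$ gives a $\rho$-step for arbitrary weights. It runs in polynomial time when $K$ and $\rho$ are fixed, and for every $K$ when $\rho=1/(5K)$.

### 5.2. Modification to the Descent Method

For polynomial total time, each iteration must also make substantial progress. With unit weights, this can be arranged below radius $\sqrt2$. Fix rationals $\rho$ and $\delta$ with $0<\delta\le\min(\rho,\sqrt2-\rho)$, and put
$$\eta=\frac{\delta^4}{1152\,K^4N^7}.$$
Call $P$ *separated* if it has no empty cluster and $\|c_k-c_{k'}\|^2\ge F(P)/(2N^2)$ for all $k\ne k'$.

**Lemma 5.3.** *Suppose all weights are one. If $P$ is separated and not $\rho$-local, then some $Q'\in S_2$ has $\|Q'-P\|\le2\rho$ and $F(Q')<(1-\eta)F(P)$.*

The algorithm starts from farthest-first traversal (Gonzalez, 1985). It enforces separation by relocating a center, as in J-means (Hansen & Mladenović, 2001).

> **Algorithm 1.** Large-Radius K-means
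>
> 1. Choose $K$ points by farthest-first traversal. Let $P$ assign each point to the nearest of them.
> 2. Repeat:
>    - If $P$ is not separated, let $k$ be an empty cluster. If there is none, take a pair $k,k'$ violating separation and assign all of cluster $k$ to the center $c_{k'}$. Put the point farthest from its assigned center into cluster $k$, and recompute the centers.
>    - Otherwise, call SEARCH$(P,2\rho,(1-\eta)F(P))$. If it fails, output $P$ and halt. If it succeeds, replace $P$ by its result.

Ordinary K-means iterations may be inserted between rounds, since they do not increase the loss.

### 5.3. Computational Complexity Analysis

**Theorem 5.4.** *Suppose all weights are one. Algorithm 1 outputs a $\rho$-local clustering within $1+\eta^{-1}\ln(2N)$ rounds. Moreover:*

1. *For fixed $K$ and any rational $\rho<\sqrt2$, a $\rho$-local clustering can be found in time polynomial in the input size and $1/(\sqrt2-\rho)$.*
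2. *When $K$ is part of the input, a $1/(10K)$-local clustering can be found in polynomial time.*
3. *For fixed $K\ge2$ and fixed $\rho\ge\sqrt2$, finding a $\rho$-local clustering from the matrix of squared distances is PLS-complete, in the sense that it reduces to a problem in PLS and every problem in PLS reduces to it.*

The hardness in part 3 follows at once from Theorem 3.2. The new claims are that every smaller radius is tractable, and that every larger constant radius remains within PLS.

## 6. Conclusion

In the generality in which it was designed, LO-K-means guarantees the best possible radius up to a factor of order $\log N$. A substantially larger radius requires using the structure of the divergence. For the squared Euclidean distance, unit weights and fixed $K$, the limit for polynomial time is $\sqrt2$, unless all of PLS can be solved in polynomial time.

Algorithm 1 serves to locate this limit. Its running time has a large exponent, and we make no claim about its practical performance. We have not determined the limit for the Kullback–Leibler divergence, or whether the factor $1/K$ in Theorem 5.4(2) is necessary.

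## Appendix A. Proofs in Sections 2 and 3

**Proof of Lemma 2.3.** Fix optimal centers for $Q$. Let $\alpha_i=1-q_{a(i),i}$, so that $\|\alpha\|\le\|Q-P\|$. Let $b(i)$ minimize $D(x_i,c_k)$ over $k\ne a(i)$. With these centers, $P[\alpha]$ costs no more than $Q$. ∎

**Proof of Proposition 3.1.** (1) If $\|\alpha\|\le N^{-1/2}$, then $\sum_i\alpha_i\le1$. So $P[\alpha]$ is a convex combination of $P$ and its one-point reassignments. Concavity and Lemma 2.3 give the claim.

(2) Place $N/4$ points at each corner $(\pm1,\pm h)$ of a rectangle, where $h^2=4r/N$. Started from $(1,h)$ and $(1,-h)$, K-means returns the split $P$ into top and bottom, and it meets no ties.

If the top cluster has weight $s$ and coordinate sum $U$, the loss is a constant minus $\Phi=N\|U\|^2/(s(N-s))$. At $P$ we have $\Phi=Nh^2$.

After reassigning $j\in[r]$ points, we have $|U_1|\le j$, $U_2=h(N/2-j)$ and $|s-N/2|\le j$. Hence $\Phi<Nh^2$ provided that
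$$j^2+h^2(N/2-j)^2<h^2(N^2/4-j^2).$$
This is equivalent to $j<h^2(N-2j)$, whose right side is at least $3r$.

Now move the fraction $8r/N$ of every point at $(-1,h)$ and at $(1,-h)$ to the other cluster. This move has norm $8r/\sqrt N$. It gives $s=N/2$ and $U=(4r,\,h(N/2-4r))$. So $\|U\|^2=h^2N^2/4+16r^2h^2$, and $\Phi>Nh^2$.

Only finitely many strict inequalities were used. A small perturbation preserves them and makes the points distinct. ∎

## Appendix B. Proofs in Section 4

### B.1. Proof of Theorem 4.1(1)

For a nonempty set $S=\{i_1<\dots<i_t\}\subseteq[N]$, let
$$\operatorname{len}(S)=\sum_{j<t}(i_{j+1}-i_j)^{1/3}.$$
Put $B=8\rho\sqrt N$. The step tries every reassignment of every set $S$ with $\operatorname{len}(S)\le B$, and stops if none of these candidates improves $P$.

*Number of candidates.* We have $\sum_{g\ge1}e^{-3g^{1/3}}\le\int_0^\infty e^{-3x^{1/3}}dx=2/9$. Weight each finite sequence of gaps by $e^{-3\operatorname{len}}$. The total weight is at most $\sum_{j\ge0}(2/9)^j\le2$, so at most $2e^{3B}$ sequences have length at most $B$. There are $N$ choices for $i_1$, and $|S|\le B+1$. This gives at most $2Ne^{3B}K^{B+1}$ candidates.

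*Correctness.* By Lemma 2.3 and concavity, it suffices to write each $P[\alpha]$ with $\|\alpha\|\le\rho$ as a convex combination of $P$ and candidates.

Let $T_s=\{i:\alpha_i>s\}$. Then $\alpha=\int_0^\rho\mathbf 1_{T_s}\,ds$ and $|T_s|\le\min(N,\rho^2/s^2)$. By Hölder's inequality, a nonempty $T_s$ has $\operatorname{len}(T_s)\le N^{1/3}|T_s|^{2/3}$.

Cut $T_s$ greedily, from left to right, into pieces of length at most $B$. Each piece but the last has length above $B$ when the following gap is included. So there are at most $1+\operatorname{len}(T_s)/B$ pieces.

This writes $\alpha$ as a nonnegative combination of indicator vectors of admissible sets. The coefficients sum to at most
$$\rho+\frac{N^{1/3}}{B}\int_0^\infty\min(N,\rho^2/s^2)^{2/3}\,ds=\rho+\frac{4\rho\sqrt N}{B}\le1.\qquad∎$$

### B.2. Proof of Theorem 4.1(2)

**Construction.** Put
$$n=N-2,\quad\theta=\frac{\rho\sqrt n}{32},\quad\kappa=\frac{\theta}{2N},\quad L=2\sqrt n+\theta,\quad B=\frac n4+LN,\quad\Lambda=\frac{3B}{\rho}.$$
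Write a point as $x=(z,z_0,v)\in\mathbb R^n\times\mathbb R\times\mathbb R$, and let $x'=(z,z_0)$. The data are $x_i=(e_i,0,1/4)$ for $i\in[n]$, together with two anchors $x_\pm=(0,1,\pm\Lambda)$.

Let $\mathcal C$ be the cone $\{(z,z_0):0\le z_i\le z_0\text{ for all }i\}$, and let $\pi$ be the Euclidean projection onto it. Draw $\xi$ uniformly from $\{1,-2\}^n$. The linear function $A_\xi(z,z_0)=\langle\xi,z\rangle-\theta z_0$ is $L$-Lipschitz. Define the convex functions
$$g_0(x)=|v|+L\operatorname{dist}(x',\mathcal C),\qquad g_\xi(x)=|v|+\max\{L\operatorname{dist}(x',\mathcal C),\ A_\xi(x')-\kappa\}.$$

To obtain $\phi_0$ and $\phi_\xi$, convolve these functions with the same smooth probability density supported in the ball of radius $\epsilon<\kappa/(4L)$, and add $\epsilon\|x\|^2$. The results are smooth and strictly convex.

Let $V_0(Q)=\sum_ks_kg_0(c_k)$, and define $V_\xi\ge V_0$ in the same way. By (1), each loss equals a constant minus the corresponding $V$, up to an error that tends to zero uniformly as $\epsilon\to0$. We use finitely many strict inequalities between values of $V_0$ or of $V_\xi$. Choose $\epsilon$ small enough that they all carry over to the losses.

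**A query rarely reveals $\xi$.** Call $x$ *revealing* if $A_\xi(\pi(x'))>0$. If $x$ is not revealing, then $A_\xi(x')\le L\operatorname{dist}(x',\mathcal C)$. Hence $g_\xi=g_0$ within distance $\kappa/(2L)$ of $x$, and $\phi_\xi=\phi_0$ near $x$.

Fix $x$ and write $\pi(x')=(z,z_0)$. If $z_0=0$, then $z=0$ and $x$ is not revealing. Otherwise let $t_i=z_i/z_0\in[0,1]$. The function $t\mapsto\mathbb E(3/2)^{\xi_it}$ is convex, with value $1$ at $t=0$ and $35/36$ at $t=1$. It is therefore at most $1$ on $[0,1]$. Markov's inequality gives
$$\Pr[x\text{ is revealing}]=\Pr\Big[\sum_i\xi_it_i>\theta\Big]\le p:=(2/3)^\theta. \tag{3}$$

**The instance $\phi_0$.** Let $P^\circ$ put $x_-$ alone in its cluster, with either labeling. We claim that every other clustering $P$ has an assignment $Q$ within distance $\rho$ with $V_0(Q)>V_0(P)$. Since $g_0$ is positively homogeneous, $V_0(Q)$ is the sum of $g_0$ over the two weighted cluster sums.

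- If the anchors are together, then $V_0(P)\le B$. Moving the fraction $\rho/2$ of $x_+$ to the other cluster gives $V_0\ge\rho\Lambda/2>B$.
- If the anchors are apart, then some $x_i$ is with $x_-$. Move the fraction $\rho/2$ of it to the other cluster. Both distance terms stay zero, and both terms $|v|$ increase by $\rho/8$.

The concave loss attains its minimum at a clustering. So $P^\circ$ is globally optimal for $\phi_0$.

**The instance $\phi_\xi$.** Let $T=\{i:\xi_i=1\}$. By Hoeffding's inequality, $|T|\ge n/4$ except with probability at most $e^{-n/8}<1/6$. We claim that when $|T|\ge n/4$, every $\rho$-local clustering for $\phi_\xi$ has a revealing center.

Suppose $P$ has no revealing center, so that $V_\xi(P)=V_0(P)$. If $P\ne P^\circ$, the move above also increases $V_\xi$.

If $P=P^\circ$, move the fraction $\rho/(2\sqrt n)$ of every point of $T$ to the cluster of $x_-$. This move has norm at most $\rho/\sqrt2$ and total weight $\sigma\ge\rho\sqrt n/8=4\theta$. The terms $|v|$ lose $\sigma/2$ in total. The two maximum terms were zero. They remain nonnegative, and the one for the cluster of $x_-$ now contributes at least $\sigma-\theta-\kappa N$. So $V_\xi$ increases by at least $\sigma/2-3\theta/2>0$. This proves the claim.

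**Counting queries.** Consider an algorithm that makes at most $t$ queries. Fix its random choices and run it on $\phi_0$. Its queries and output do not depend on $\xi$, and its run on $\phi_\xi$ is identical unless one of these queries is revealing.

Suppose it seeks a $\rho$-local clustering. Apply (3) to the queries and to the at most two output centers. The success probability on $\phi_\xi$, averaged over $\xi$, is at most $(t+2)p+1/6$.

Suppose instead that it performs a $\rho$-step at $P^\circ$. On $\phi_0$ it stops with probability at least $2/3$. On $\phi_\xi$ it therefore stops with probability at least $2/3-tp$. But $P^\circ$ is $\rho$-local for $\phi_\xi$ with probability at most $2p+1/6$, so the algorithm may stop with probability at most $1/3+2p+1/6$.

In both cases $(t+2)p\ge1/6$. ∎

### B.3. Proof of Theorem 4.2

For every $\epsilon>0$, it is NP-hard to approximate the largest independent set of an $n$-vertex graph within a factor $n^{1-\epsilon}$ (Zuckerman, 2007). Put $\epsilon=\delta/2$. If the optimum is below $n^{1-\epsilon}$, a single vertex achieves this factor. It therefore suffices to find an independent set of size at least $n^\epsilon$ whenever one of size at least $n^{1-\epsilon}$ exists. We may assume that $n$ is large and that the graph $([n],E)$ has no isolated vertex.

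**Construction.** Put
$$N=n+2,\quad d=|E|+2,\quad\rho=N^{-1/2+\delta},\quad\theta=\lceil2n^\epsilon\rceil,\quad\Lambda=5n^2N,\quad M=2N^2d.$$
For each vertex $i$, define $y_i\in\mathbb Z^d$ as follows. In the coordinate of an edge $\{i,j\}$, its entry is $+1$ if $i<j$ and $-1$ if $i>j$. Its other edge coordinates are zero. Its last two coordinates are $(1,\deg i)$.

Add the anchors $y_B=(0,\dots,0,-\theta,-\Lambda)$ and $y_A=-y_B-\sum_{i\in[n]}y_i$. The data are these $N$ distinct vectors multiplied by $M$. Note that $\sum_{i\in[n]}\|y_i\|_1=4|E|+n\le2n^2$.

The vectors $y$ sum to zero. So under any $Q$, the two weighted cluster sums of the $y$'s have the same $\ell_1$ norm, which we call $V(Q)$. By (1), $F(Q)$ is within $Nd$ of a constant minus $2MV(Q)$. Therefore
$$V(Q)\ge V(P)+1/N\ \Longrightarrow\ F(Q)<F(P). \tag{4}$$
Suppose the anchors lie wholly in different clusters, and the fraction $\beta_i$ of vertex $i$ is with $y_B$. Since $|\beta_i-\beta_j|-\beta_i-\beta_j=-2\min(\beta_i,\beta_j)$, we have
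$$V=\Lambda+\Big|\sum_i\beta_i-\theta\Big|-2\sum_{\{i,j\}\in E}\min(\beta_i,\beta_j). \tag{5}$$

**Decoding a $\rho$-local clustering $P$.** A move in which no point shifts more than the fraction $1/N$ has norm at most $\sqrt{2/N}\le\rho$.

If the anchors were together, then $V(P)\le2n^2$. Moving the fraction $1/N$ of $y_B$ would give $V\ge\Lambda/N-2n^2=3n^2$, contradicting (4). So the anchors are apart. Let $T$ be the set of vertices with $y_B$, and let $e(T)$ be the number of edges inside $T$.

Suppose $T=\emptyset$. Take an independent set $I$ of size $t\ge n^{1-\epsilon}$ and put $\beta=(3\theta/t)\mathbf 1_I$, which is feasible for large $n$. By (5), this increases $V$ by $\theta$. The move has norm
$$3\theta\sqrt{2/t}=O(n^{-1/2+3\epsilon/2})\le\rho,$$
a contradiction. So $T\ne\emptyset$.

Now consider $\beta=(1-1/N)\mathbf 1_T$. If $|T|\le\theta$, this increases $V$ by $(|T|+2e(T))/N\ge1/N$, again a contradiction. So $|T|\ge\theta+1$, and the change in $V$ is $(2e(T)-|T|)/N$. By (4) and integrality, $2e(T)\le|T|$. Deleting one end of each edge inside $T$ leaves an independent set of size at least $|T|/2\ge n^\epsilon$.

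**Decoding a $\rho$-step.** Apply the step to the clustering with the anchors apart and $T=\emptyset$. This clustering is not $\rho$-local, so the step returns a better one. By (4) and integrality, the new clustering has $V\ge\Lambda+\theta$. Its anchors are therefore apart, and its set $T$ is nonempty because the loss has changed. Equation (5) gives $|T|-2e(T)\ge2\theta$, so $T$ contains an easily found independent set of size at least $2\theta$. ∎

### B.4. Proof of Theorem 4.3

Under the stated assumptions, no polynomial-time algorithm approximates the largest balanced biclique of a bipartite graph within $n^{1-\epsilon}$, for any $\epsilon>0$ (Manurangsi, 2017, Theorem 3).

Take a bipartite graph with $n$ vertices on each side, where $n$ is large. Put $\epsilon=\delta/3$, $\theta=\lceil n^\epsilon\rceil$ and $t=\lceil n^{1-\epsilon}\rceil$. As in B.3, it suffices to find a $\theta\times\theta$ biclique whenever a $t\times t$ biclique exists.

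**Construction.** There are $N=n+2$ points in dimension $n+2$, with one coordinate for each right vertex and two more. Each point has an exponent vector and a weight:

| Point | Exponent at right vertex $j$ | Last two exponents | Weight |
|---|---|---|---|
| left vertex $i$ | $0$ if $ij$ is an edge, otherwise $1$ | $(n,0)$ | $1$ |
| anchor $A$ | $1$ | $(n,0)$ | $2n^2$ |
| anchor $B$ | $0$ | $(0,\theta)$ | $\theta$ |

An exponent $u$ stands for the coordinate $2^{Mu}$, where $M=n^4$. Multiply the point of left vertex $i$ by $i+1$, so that all points are distinct. The instance has polynomial bit length.

For a nonempty cluster $k$ of $Q$, let $m_k$ be the sum over coordinates of the largest exponent among the points present in that cluster. Put $R(Q)=\sum_ks_k(m_k-2n)$.

If all positive entries of $Q$ are at least $1/n$, then each $\log_2c_{kj}$ is within $O(\log n)$ of $M$ times the largest exponent. By (1), $F(Q)$ is then within $O(n^3\log n)$ of a constant plus $(M\ln2)R(Q)$. Among such assignments, a decrease of at least $1$ in $R$ therefore decreases $F$.

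**Decoding.** A clustering with the anchors together has $R\ge2n^2\theta-n^2>0$. Suppose the anchors are apart. Let $T$ be the set of left vertices present with $B$, let $\sigma$ be their weight in that cluster, and let $\gamma(T)$ be their number of common neighbors. Then
$$R=\theta(\theta-2n)\ \text{ if }T=\emptyset,\qquad R=(\theta+\sigma)(\theta-\gamma(T))\ \text{ otherwise}.$$

Let $P^\circ$ be the clustering with $T=\emptyset$. Move the fraction $5n\theta/t^2\in[1/n,1]$ of each left vertex of a $t\times t$ biclique to $B$. Then $\sigma=5n\theta/t$ and
$$R\le-\sigma t/2=-5n\theta/2\le R(P^\circ)-1.$$
The move has norm $O(n^{-1/2+5\epsilon/2})\le N^{-1/2+\delta}$.

A step at $P^\circ$ must therefore return a better clustering. By integrality, that clustering has $R\le R(P^\circ)$. So its anchors are apart, its set $T$ is nonempty, and
$$(\theta+|T|)(\gamma(T)-\theta)\ge\theta(2n-\theta).$$
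This forces $\gamma(T)>\theta$. Since $\gamma(T)-\theta\le(2n-\theta)/2$, it also forces $|T|\ge\theta$. Thus $T$ and its common neighbors contain the required biclique. ∎

## Appendix C. Proofs in Section 5

### C.1. Proof of Lemma 5.1

Write $G_{ij}=\langle u_i,u_j\rangle$. The algorithm uses only these inner products. Let $\mathcal B=\{\beta\in[0,1/4]^n:\|\beta\|\le r\}$, and define
$$m'_i=\max(m_i,\,G_{ii}/2),\qquad H'(\beta)=\beta^\top G\beta-m'^\top\beta,$$
$$E=\sum_i(m'_i-m_i),\qquad\gamma=\max_{\mathcal B}H'\ge0.$$
Then $H\ge H'$ on nonnegative vectors, and $H\le\gamma+E/4$ on $\mathcal B$.

We find sets $S_0$ and $S_1$ with $H(\mathbf 1_{S_0})\ge E/2$ and $H'(\mathbf 1_{S_1})\ge2\gamma$. The better of the two has $H\ge\gamma+E/4$, which proves the lemma.

**The set $S_0$.** Let $I_0=\{i:m_i<G_{ii}/2\}$. A uniformly random subset $S$ of $I_0$ satisfies
$$\mathbb E\,H(\mathbf 1_S)=\tfrac14\Big\|\sum_{i\in I_0}u_i\Big\|^2+\sum_{i\in I_0}\Big(\frac{G_{ii}}4-\frac{m_i}2\Big)\ge\frac E2.$$
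The method of conditional expectations finds $S_0$ in polynomial time.

**Candidates for $S_1$.** Discard the indices with $u_i=0$. They have $m'_i\ge0$, so $\gamma$ is unchanged. For each remaining index, choose a rational $\omega_i\in[\|u_i\|,2\|u_i\|]$, for example an integer power of two.

For a vector $y$, let $S(y)=\{j:2\langle u_j,y\rangle>m'_j\}$. For each $\ell$-tuple $I$ of indices, with repetitions allowed, let $v_I=\sum_{i\in I}u_i/\omega_i$. As $t$ ranges over $(0,\infty)$, the sets $S(tv_I)$ form a chain of at most $n+1$ sets, which can be listed by sorting rational numbers. Let $S_1$ maximize $H'$ among all these sets and $\emptyset$.

Apply $\|u\|^2\ge2\langle u,y\rangle-\|y\|^2$ with $u=\sum_{j\in S(y)}u_j$. For every $y$ and every index set $T$, this gives
$$H'(\mathbf 1_{S(y)})\ \ge\ \sum_{j\in S(y)}\big(2\langle u_j,y\rangle-m'_j\big)-\|y\|^2\ \ge\ \sum_{j\in T}\big(2\langle u_j,y\rangle-m'_j\big)-\|y\|^2. \tag{6}$$

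**Some candidate is good.** If $\gamma=0$, the empty set suffices. Otherwise let $\beta$ maximize $H'$ on $\mathcal B$, let $T$ be its support, and put
$$y=\sum_i\beta_iu_i,\qquad g_i=2\langle u_i,y\rangle-m'_i.$$
The number $g_i$ is the partial derivative of $H'$ at $\beta$. A positive coordinate can be decreased within $\mathcal B$, so $g_i\ge0$ on $T$. Also $\sum_i\beta_ig_i=\|y\|^2+\gamma$. Since $\beta_i\le1/4$, it follows that
$$g(T)\ge4(\|y\|^2+\gamma). \tag{7}$$

Let $Z=\sum_i\beta_i\omega_i$. By the Cauchy–Schwarz inequality,
$$Z^2\le r^2\sum_{i\in T}\omega_i^2\le4r^2\sum_{i\in T}G_{ii}\le8r^2\,m'(T).$$
Draw the $\ell$ entries of $I$ independently with probabilities $\beta_i\omega_i/Z$, and put $Y=(Z/\ell)v_I$. Then $\mathbb EY=y$ and
$$\mathbb E\|Y\|^2\le\|y\|^2+Z^2/\ell\le\|y\|^2+m'(T)/4.$$
Apply (6) at $2Y$, take expectations, and use (7):
$$\mathbb E\,H'(\mathbf 1_{S(2Y)})\ \ge\ \big(2g(T)+m'(T)\big)-\big(4\|y\|^2+m'(T)\big)\ \ge\ 8\gamma.$$
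Every set $S(2Y)$ is a candidate, so $H'(\mathbf 1_{S_1})\ge2\gamma$. ∎

### C.2. Proof of Theorem 5.2

There are at most $(NK)^J$ choices of $P'$, so Lemma 5.1 gives the running time.

Suppose $\|Q-P\|\le\rho$ and $F(Q)<\tau$. By Lemma 2.3, $F(P[\alpha])<\tau$ for some $\alpha$ with $\|\alpha\|\le\rho$. If $\alpha=0$, the choice $P'=P$ succeeds. Assume $\alpha\ne0$.

Let $\alpha^{ab}$ be the restriction of $\alpha$ to the points with $(a(i),b(i))=(a,b)$. Put
$$\nu=\sum_{a\ne b}\|\alpha^{ab}\|\le K\rho,\qquad\lambda_{ab}=\|\alpha^{ab}\|/\nu,$$
and ignore the pairs with $\lambda_{ab}=0$. Call a point of the pair $(a,b)$ *heavy* if $\alpha_i>\lambda_{ab}/4$. The vector $\alpha^{ab}/\lambda_{ab}$ has norm at most $K\rho$. So each pair has at most $\lfloor16K^2\rho^2\rfloor$ heavy points, and there are at most $J$ in all.

By concavity, we can round the heavy coordinates to $0$ or $1$, one at a time, without increasing $F$. Let $P'$ be the clustering obtained from $P$ by making only the rounded heavy moves. Let $\beta^{ab}$ be $\alpha^{ab}/\lambda_{ab}$ with its heavy coordinates set to zero.

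The rounded assignment equals the convex combination $\sum_{a,b}\lambda_{ab}P'[\beta^{ab}]$. By concavity again, $F(P'[\beta^{ab}])<\tau$ for some pair $(a,b)$.

SEARCH examines $P'$ unless it has already succeeded. If $F(P')<\tau$, it returns $P'$. Otherwise $\beta^{ab}$ is nonzero and supported on cluster $a$ of $P'$. Its entries lie in $[0,1/4]$, its norm is at most $K\rho$, and it makes the quadratic in (2) positive. The set given by Lemma 5.1 then also makes that quadratic positive. By (2), moving this set gives loss below $\tau$. ∎

### C.3. Proof of Lemma 5.3

Take $Q$ with $\|Q-P\|\le\rho$ and $F(Q)<F(P)$. Push $Q$ outward along the ray from $P$ until its distance is $\rho$ or the ray leaves $S_2$. Concavity preserves $F(Q)<F(P)$. In the second case some point has left its cluster entirely, so the distance is at least $1$. In both cases $\delta\le\|Q-P\|\le\rho$.

**One point is split between two clusters.** Put $\alpha_j=1-q_{a(j),j}$ and $\mu=\delta/(K\sqrt{2N})$. Column $j$ of $Q-P$ has squared norm between $\alpha_j^2$ and $2\alpha_j^2$. Let $i$ maximize $\alpha_i$. Then $\alpha_i\ge\delta/\sqrt{2N}$. For $j\ne i$ we have $2\alpha_j^2\le\rho^2$, and hence
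$$q_{a(j),j}\ge1-\rho/\sqrt2\ge\delta/\sqrt2\ge\mu. \tag{8}$$

For $k\ne a(i)$, the column $q_i$ satisfies
$$\sqrt2\,(1-q_{ki})\ge\|q_i-e_k\|\ge\sqrt2-\rho\ge\delta.$$
So every entry of $q_i$ is at most $1-\delta/\sqrt{2N}$. Its two largest entries, say in rows $k$ and $k'$, are therefore at least $\mu$. Let $\hat c_k$ and $\hat c_{k'}$ be the means of these clusters under $Q$.

**A small further move.** Suppose $q_{kj}\ge\mu$, and move the fraction $\mu$ of point $j$ from $k$ to $k'$. This changes $Q$ by $\sqrt2\mu\le\rho$.

Replacing a center $\hat c$ by the mean of its cluster, of weight $s\le N$, gains $\|\sum_{j'}q_{j'}(x_{j'}-\hat c)\|^2/s$, where the $q_{j'}$ are the cluster's new membership fractions. For each of the two affected clusters, this sum is $\pm\mu(x_j-\hat c)$. So the loss decreases by at least
$$\mu\big(\|x_j-\hat c_k\|^2-\|x_j-\hat c_{k'}\|^2\big)+\frac{\mu^2}{N}\big(\|x_j-\hat c_k\|^2+\|x_j-\hat c_{k'}\|^2\big). \tag{9}$$
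This also holds if cluster $k$ becomes empty, since then $x_j=\hat c_k$. The same bound holds with $k$ and $k'$ exchanged.

If one of these moves gains at least $\eta F(P)$, it gives the required $Q'$. Suppose that none does. Since $N>K$ and the points are distinct, $F(P)>0$. Define $\zeta>0$ by $\mu^2\zeta^2/N=\eta F(P)$, and put $B=N/\mu\ge1$.

Point $i$ can move in either direction. In one of them the first term of (9) is nonnegative. So $x_i$ is at distance less than $\zeta$ from both $\hat c_k$ and $\hat c_{k'}$, and $\|\hat c_k-\hat c_{k'}\|<2\zeta$.

Now let $j\ne i$ belong to cluster $k$ of $P$, and put $t=\|x_j-\hat c_k\|$. By (8), point $j$ can move to $k'$. The first term of (9) is at least $-4\mu\zeta(t+\zeta)$. Therefore
$$t^2-\zeta^2<4B\zeta(t+\zeta),\qquad\text{so}\qquad t<(4B+1)\zeta\le5B\zeta.$$

Thus every point of cluster $k$ of $P$ is within $5B\zeta$ of $\hat c_k$, including $x_i$ if it belongs to that cluster. Their mean $c_k$ is then also within $5B\zeta$ of $\hat c_k$. The same holds for $k'$. It follows that
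$$\|c_k-c_{k'}\|^2<144B^2\zeta^2=\frac{144N^3\eta F(P)}{\mu^4}=\frac{F(P)}{2N^2}.$$
This contradicts separation. ∎

### C.4. Proof of Theorem 5.4

**Correctness.** The algorithm halts only at a separated $P$ for which SEARCH fails. By Theorem 5.2 and Lemma 5.3, such a $P$ is $\rho$-local.

**Number of rounds.** Consider a round in which $P$ is not separated. Assigning cluster $k$ to $c_{k'}$ raises the cost by $s_k\|c_k-c_{k'}\|^2<F(P)/(2N)$. Giving the farthest point its own cluster then removes at least the fraction $1/N$ of the cost. The new loss is at most
$$(1-1/N)\big(1+1/(2N)\big)F(P)\le(1-\eta)F(P).$$
So every round but the last multiplies the loss by at most $1-\eta$.

Let $R$ be the largest distance from a point to its nearest initial center. The initial loss is at most $NR^2$. The $K$ initial centers and a farthest point are pairwise at distance at least $R$. Every clustering puts two of them together, and so has loss at least $R^2/2$. There are therefore at most $1+\eta^{-1}\ln(2N)$ rounds.

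**Part 1.** We may assume $\rho\ge1$, since increasing $\rho$ strengthens the guarantee. Choose $\delta$ within a factor of two of $\sqrt2-\rho$. For fixed $K$, the exponent in Theorem 5.2 at radius $2\rho<3$ is bounded by a constant.

**Part 2.** Take $\rho=\delta=1/(10K)$. At radius $2\rho$ we have $J=0$ and $\lceil32K^2(2\rho)^2\rceil=2$.

**Part 3.** Define a local search problem on clusterings with cost $F$, in which the only neighbor of $P$ is the output of SEARCH$(P,\lceil\rho\rceil,F(P))$, if there is one. By Theorem 5.2, this problem is in PLS and all its local optima are $\rho$-local. Conversely, for $\rho\ge\sqrt2$ every $\rho$-local clustering is D-local, so Theorem 3.2 gives hardness. ∎
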